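\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Separating Small, Slowly Moving Objects by Low-rank and Structured Sparse Decomposition: The Critical Rank Is $p^{2/3}$ up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank and Structured Sparse Decomposition (LSD) is used to extract small, slowly moving vehicles from satellite videos. Standard recovery guarantees say little about such scenes, because one moving object corrupts a whole track of dependent entries. We consider a noiseless video with $n$ frames of $p$ pixels and an incoherent background of rank $r$. The objects form a Poisson process, have bounded size and arbitrary trajectories and appearance, and touch each penalty window with probability at most a constant below $1/2$. If an object may cover a pixel for $T$ frames, every method needs $r\lesssim n/T$ in the worst case. We prove that, up to logarithmic factors, this dwell condition is sufficient for exact recovery by LSD as long as $r\lesssim p^{2/3}$. The exponent $2/3$ is sharp. Above it, there are backgrounds for which vehicles moving along one road, at nearly the slowest admissible speed, defeat LSD at every regularization weight. If each object visits at most $\ell$ pixels, the critical rank is $\max\{p/\sqrt{\ell},p^{2/3}\}$. The results also hold for Principal Component Pursuit.
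\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{oving} objects in a video are commonly detected by writing the data matrix as a low-rank background plus a sparse foreground. Principal Component Pursuit (PCP) penalizes the foreground by the $\ell_1$ norm \cite{clmw}. Low-rank and Structured Sparse Decomposition (LSD) \cite{liu} uses the sum of $\ell_\infty$ norms over overlapping windows \cite{mairal}. Zhang, Jia, Hu and Chanussot \cite{olsd} developed an online version of LSD for satellite videos, where the frames are large and the vehicles are tiny and slow. They noted that slow vehicles risk being absorbed into the background, and found that discarding nine frames out of ten hardly changes the detection score. Their analysis concerns the convergence of cost functions. It leaves open when the decomposition returns the true vehicles at all.

For uniformly random corrupted entries, PCP tolerates a constant fraction of corruptions at nearly full rank \cite{clmw}. The recent order-optimal results on matrix completion \cite{hariri,yan} also assume independent or uniformly sampled positions. A vehicle does not fit this model, as its position in one frame largely determines its positions in the others. For an arbitrary support that fills a fraction $\alpha$ of each row and column, the guarantees require $\alpha\mu r\lesssim1$, where $\mu$ is the incoherence parameter \cite{cspw,hkz,cjsc}. At a constant traffic density this allows only bounded rank. Recursive methods were designed for correlated supports \cite{qiu,lois,survey}. Their guarantees use an initial subspace estimate and still restrict the foreground to a fraction $O(1/(\mu r))$ of each frame.

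\begin{table}[ht]
\caption{Exact recovery guarantees, omitting constants and logarithmic factors}
\label{tbl}
\centering
\begin{tabular}{l|l|l}
\hline
Result & Foreground support & Admissible $\mu r$\\
\hline
PCP \cite{clmw} & Uniformly random entries, constant density & $\min\{p,n\}$\\
PCP \cite{cspw,hkz,cjsc} & Fraction $\alpha$ of each row and column & $1/\alpha$\\
Recursive methods \cite{lois,survey} & Changing support, fraction $\alpha$ of each frame & $1/\alpha$\\
\textbf{LSD and PCP, this paper} & Poisson objects on arbitrary tracks, constant density & $\min\{n/T,(p/w)^{2/3}\}$\\
\hline
\end{tabular}
\end{table}

Let an object cover at most $w$ pixels in a frame, and cover any one pixel for at most $T$ frames. A background of rank $r$ can change every $n/r$ frames, so an object with $T\ge n/r$ can hide part of it completely. The natural question is whether this is the only obstacle. We determine, up to logarithmic factors, the rank up to which it is. Table~\ref{tbl} compares the resulting guarantee with earlier ones.

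The contributions, all for noiseless videos with an incoherent background and Poisson traffic, are as follows.
\begin{enumerate}
\item If each window is touched with probability at most a constant $\rho<1/2$, LSD is exact with high probability when $\mu r\lesssim\min\{n/T,(p/w)^{2/3}\}$, up to logarithmic factors. Tracks may cross, overlap and last for the whole video.
\item The exponent $2/3$ cannot be improved for objects whose speed is within a polylogarithmic factor of the slowest admissible one. More generally, we find the critical rank for every bound on the path length. For one-pixel objects on straight roads across a square frame it is $p^{3/4}$. For much faster objects our upper and lower bounds do not meet.
\item For suitable scenes with rank between about $(p/w)^{1/2}$ and $(p/w)^{2/3}$, LSD returns the true foreground although another background of no larger rank leaves a sparser one.
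\item If each object passes each pixel only once and the down-sampled background is incoherent, then in the same range of ranks each frame is separated on arrival from $\mu r$ stored frames, up to logarithmic factors.
\end{enumerate}

Section~\ref{sec:method} gives the model, the method and the recovery theorem. Section~\ref{sec:limits} treats sharpness and down-sampling, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Model and Method}
\label{sec:method}

\subsection{LSD with Moving Objects}

The columns of $D=B+S\in\mathbb{R}^{p\times n}$ are the frames of the video. Let $\mathcal G$ be a family of pixel sets, called windows. Each window has at most $m$ pixels, and each pixel lies in at least one and at most $m$ windows. LSD solves
\begin{equation}
\label{eq:lsd}
\min_{B'+S'=D}\ \|B'\|_*+\lambda\,\Omega(S'),\qquad
\Omega(S')=\sum_{t=1}^n\sum_{g\in\mathcal G}\max_{i\in g}|S'_{it}|.
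\end{equation}
The $3\times3$ windows of \cite{olsd} have $m=9$, and $m=1$ gives PCP. We write $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the entrywise norms of a matrix. An entry is indexed by $x=(i,t)$, and a set $g\times\{t\}$ is called a \emph{patch}. Put $\Lambda=\ln(pn)$, with $pn\ge2$. Positive constants denoted by $c$ or $C$ depend only on $m$ and on the number $\rho$ below.

The first assumption is the incoherence condition of \cite{clmw}.

\begin{ass}
\label{ass:B}
The background is a fixed matrix of rank $r\ge1$ with compact singular value decomposition $B=U\Sigma V^\top$, and
\[
\max_i\|U^\top e_i\|_2^2\le\frac{\mu r}{p},\qquad
\max_t\|V^\top e_t\|_2^2\le\frac{\mu r}{n},\qquad
\|UV^\top\|_\infty^2\le\frac{\mu r}{pn}.
\]
\end{ass}

\begin{ass}
\label{ass:S}
The objects form a Poisson process $\eta$ with finite intensity measure $\nu$ on a measurable space $\cO$. Each object $o$ has a track $K(o)\subseteq[p]\times[n]$, depending measurably on $o$.
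\begin{enumerate}
\item A track has at most $w\le p$ entries in each column, at most $T\le n$ in each row, and at most $M$ in total.
\item Each patch meets a track of $\eta$ with probability at most $\rho$, where $0<\rho<1/2$.
\item $S_x$ is a measurable function of the objects of $\eta$ that cover $x$, and is zero if there are none.
\end{enumerate}
\end{ass}

One may always take $M=wn$. An object can carry a shape, a texture and a depth. The function in item 3 may depend on $x$ and $B$, so opaque objects and occlusion are included. The intensity may be concentrated on roads, and all objects may be brighter than the background.

\subsection{Certificate Construction}

We prove optimality with a dual certificate. Its values are prescribed on the tracks, and it may be corrected only by small amounts away from them. There are two difficulties.

The first is the length of the tracks. Put $P_U=UU^\top$ and $P_V=VV^\top$. The least-squares correction for a matrix $A$ supported on a track is $P_UA+AP_V-P_UAP_V$. The dwell condition and the object size control the first two terms. After summing over the objects, the direct bound on the variance of an entry of the third term is $(\mu r)^2M/(pn)$, which stops at rank $(p/w)^{1/2}$. We go further by first imitating each track with a small combination of all possible tracks, chosen by ridge regression. The size of this combination is controlled by ridge leverage scores, as in \cite{am}.

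The second difficulty is dependence. The golfing scheme \cite{gross,clmw} writes the uncorrupted set as a union of independent samples, which is not available for the complement of Poisson tracks. We instead split the objects into auxiliary random batches and average over the split. Such averaging was used for matrix completion in \cite{yan}. Here it is combined with three further tools. The solution of Stein's equation for Poisson processes \cite{bb} writes the residual as a sum over tracks. An exchange identity, analogous to the semigroup formula of \cite{ivv}, transfers this sum to a fresh batch. Signed weights of Good--Toulmin type \cite{gt} make the averaged correction vanish on every track, including those in batches not yet used.

\subsection{Recovery Analysis}

Define
\begin{equation}
\label{eq:theta}
\theta_1=\frac{\mu rw}{p},\quad
\theta_2=\frac{\mu rT}{n},\quad
\zeta=\Big(\frac{(\mu r)^3wM}{p^2n}\Big)^{1/2},\quad
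\theta=\theta_1+\theta_2+\zeta,\quad
\sigma=\sqrt{wn+Tp}.
\end{equation}

\begin{thm}
\label{thm:main}
There are $c_0,c_1>0$, depending only on $m$ and $\rho$, with the following property. Suppose that Assumptions~\ref{ass:B} and~\ref{ass:S} hold and $\theta\le c_0\Lambda^{-3}$. Let $\lambda=c_1\Lambda^{-3/2}\sigma^{-1}$. Then, with probability at least $1-(pn)^{-10}$, the pair $(B,S)$ is the unique solution of \eqref{eq:lsd}.
\end{thm}

The weight $\lambda$ does not depend on the background. For $M=wn$ we have $\zeta^2=(\mu r)^3w^2/p^2$, which gives the exponent $2/3$.

\section{Performance Limits}
\label{sec:limits}

Write $P=p/w$ and $N=n/T$. These measure the frame in object sizes and the video in dwell times.

\subsection{Failure on a Single Road}

A condition of the form $r\lesssim N$ is needed by every method. Let $n=rT$, and let the background show $r$ linearly independent images, each for $T$ consecutive frames. An opaque object that covers a pixel during one of these periods hides a value that appears nowhere else. A small change of that value preserves the data and the rank, and changes $\mu$ only slightly.

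The next theorem gives a second obstacle, which is present even when this condition holds.

\begin{thm}
\label{thm:fail}
Let $P,N,r,h$ be positive integers with $4h\le r\le\min\{P,N\}/2$. There is a background of rank $r$ satisfying Assumption~\ref{ass:B} with $\mu=32\ln(4pn)$, and traffic satisfying Assumption~\ref{ass:S}, as follows. Every object drives along one road of $h$ cells of $w$ pixels, advancing one cell every $T$ frames. With probability at least $1-e^{-ch}$:
\begin{enumerate}
\item If $PN/r^2\le c\sqrt h$, then $(B,S)$ is not a solution of \eqref{eq:lsd} for any $\lambda>0$.
\item If $PN/r^2\le ch$, then $D=B'+S'$, where $B'$ has rank at most $r$ and $S'$ has fewer nonzero entries than $S$.
\end{enumerate}
\end{thm}

The foreground in this example is part of a circulant matrix, and the background allows it to be traded for its Fourier transform. The idea is related to the non-rigidity of circulant matrices \cite{dl}, although we use no result from that theory.

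\subsection{The Critical Rank}

For an integer $\ell\ge1$, consider objects that visit at most $\ell w$ distinct pixels, and put
\[
r_*=\max\{P/\sqrt\ell,\ P^{2/3}\}.
\]
Unrestricted paths correspond to $\ell\ge P$, for which $r_*=P^{2/3}$.

\begin{thm}
\label{thm:critical}
For objects that visit at most $\ell w$ pixels:
\begin{enumerate}
\item Under Assumptions~\ref{ass:B} and~\ref{ass:S}, the conclusion of Theorem~\ref{thm:main} holds whenever $\mu r\le c\Lambda^{-3}\min\{N,r_*\}$.
\item Let $P,N,r$ be integers with $C(N/r)\,r_*\le r\le\min\{P,N\}/2$. There is an instance of rank $r$ satisfying both assumptions, with $\mu=32\ln(4pn)$, on which LSD fails for all $\lambda>0$ with probability at least $1-e^{-c\min\{\ell,r\}}$.
\end{enumerate}
\end{thm}

In item 2, take $N/r$ to be a large constant times $\Lambda^4$, or any higher fixed power of $\Lambda$. The dwell requirement $\mu r\le c\Lambda^{-3}N$ of item 1 then holds, and yet LSD fails once $r$ exceeds $r_*$ by a polylogarithmic factor. In this sense $r_*$ is the critical rank: the dwell condition is sufficient below it and insufficient above it. For $w=1$ and $\ell=\sqrt p$, the road fits in one row of a square frame, and $r_*=p^{3/4}$.

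With $h=\lfloor r/4\rfloor$ and the same ratio $N/r$, item 2 of Theorem~\ref{thm:fail} applies from rank $P^{1/2}$ on, up to logarithmic factors. Theorem~\ref{thm:main} applies to the same instance up to rank $P^{2/3}$. Between these ranks the convex program is correct, while the sparsest decomposition with rank at most $r$ is wrong.

\subsection{Online Separation with Temporal Down-sampling}

Apart from logarithms, item 1 of Theorem~\ref{thm:critical} depends on $n$ and $T$ only through $n/T$. This agrees with the down-sampling experiment of \cite{olsd}, and it gives an online method.

\begin{thm}
\label{thm:online}
Let Assumption~\ref{ass:S} hold, and suppose that the frames in which a given object covers a given pixel lie in an interval of $T$ frames. Fix $n_0\ge2$ and $t>n_0T$. Let $J$ consist of $t$ and the $n_0-1$ largest multiples of $T$ below $t$. Suppose that the columns of $B$ in $J$ satisfy Assumption~\ref{ass:B} with
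\[
\mu r\le c\,\min\{n_0,P^{2/3}\}/\ln^3(pn_0).
\]
Apply LSD to these frames, with the weight of Theorem~\ref{thm:main} for $n_0$ frames and dwell time $2$. Then frame $t$ is separated exactly with probability at least $1-(pn_0)^{-10}$.
\end{thm}

The method stores $n_0$ frames. It uses neither future frames nor an initial subspace.

\section{Conclusion}
\label{sec:conclusion}

For incoherent backgrounds and Poisson objects of bounded size, the dwell condition guarantees exact recovery by LSD up to rank $p^{2/3}$ and no further, apart from logarithmic factors. Some questions remain. For objects much faster than the dwell condition requires, the threshold is not determined: when $p=n$ and $w=T=1$, our results place it between $n^{2/3}$ and $n^{4/5}$. We have also not treated noise, or the nonconvex iteration of \cite{olsd}.

\appendices

\section{Technical Lemmas}

A configuration $\omega$ is a finite multiset of objects. Give the objects of $\eta$ independent labels, uniform on $[0,1]$. Let $\eta_s$ be the configuration of objects with label at most $s$, with the labels then forgotten. It is a Poisson process with intensity $s\nu$, and $\eta_1=\eta$. We write $[Y]=\E(Y\mid\eta)$ for the average over the labels. For a bounded measurable $u(\omega,o)$, put
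\[
\delta_su(\omega)=\frac1s\sum_{o\in\omega}u(\omega-o,o)-\int u(\omega,o)\,\nu(do).
\]

\begin{lem}[Matrix Bernstein inequality \cite{tropp}, Poisson form]
\label{lem:bern}
Let $Y(o)$ be $q_1\times q_2$ matrices with $\|Y(o)\|\le y$, $\|\int YY^\top d\nu\|\le v$ and $\|\int Y^\top Yd\nu\|\le v$. Let $\pi$ be a Poisson process with intensity $\epsilon\nu$. For $z\ge1$, with probability at least $1-(q_1+q_2)e^{-z}$,
\[
\Big\|\frac1\epsilon\sum_{o\in\pi}Y(o)-\int Yd\nu\Big\|\le C\Big(\sqrt{\frac{vz}{\epsilon}}+\frac{yz}{\epsilon}\Big).
\]
\end{lem}

\begin{proof}
Take $k$ independent trials, each producing an object according to $\epsilon\nu/k$ and otherwise nothing. The centered summands have norm at most $2y$ and total variance parameter at most $\epsilon v$. Apply \cite[Theorem 1.6]{tropp} and let $k\to\infty$.
\end{proof}

\begin{lem}[Exchange of batches]
\label{lem:exchange}
Let $0<s<s+\epsilon\le1$, and define
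\begin{equation}
\label{eq:I}
I(u)=\frac1\epsilon\sum_{o\in\eta_{s+\epsilon}-\eta_s}u(\eta_s,o)-\int u(\eta_s,o)\,\nu(do).
\end{equation}
Then $[\delta_su(\eta_s)]=[I(u)]$.
\end{lem}

\begin{proof}
The integrals on the two sides agree. Given $\eta$, an object $o\in\eta$ enters the sum in $\delta_su(\eta_s)$ with probability $s$, and the sum in $I(u)$ with probability $\epsilon$. In both cases the first argument of $u$ consists of the other objects with label at most $s$, and is independent of the label of $o$. The factors $1/s$ and $1/\epsilon$ therefore give equal conditional expectations.
\end{proof}

\begin{lem}[Localization]
\label{lem:local}
Let $1/2\le s<1$, let $O\subseteq\cO$ satisfy $\nu(O)\le m$, and let $f$ be a measurable function of configurations with $|f|\le1$. Let $\E^s_Of(\omega)$ be the expectation of $f$ after the part of $\omega$ in $O$ is replaced by a Poisson process with intensity $s\nu|_O$. Then $f=f^\circ+\delta_su$, where:
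\begin{enumerate}
\item $|f^\circ|\le e^m|\E^s_Of|$, and $[f^\circ(\eta_s)]=0$ whenever $\eta$ has an object in $O$;
\item $|u|\le2(1+e^m)$, and $u(\omega,o)=0$ for $o\notin O$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\omega(O)$ count the objects of $\omega$ in $O$, and put
\[
\chi(\omega)=e^{\nu(O)}(1-1/s)^{\omega(O)},\qquad f^\circ=\chi\,\E^s_Of.
\]
Then $|\chi|\le e^m$, and the Poisson generating function gives $\E^s_O\chi=1$. The two factors of $f^\circ$ depend on the objects inside and outside $O$, respectively, so $[f^\circ(\eta_s)]$ factorizes. Each object of $\eta$ in $O$ contributes the factor $s(1-1/s)+(1-s)=0$ to $[\chi(\eta_s)]$. This proves item 1.

The function $f_0=f-f^\circ$ satisfies $\E^s_Of_0=0$ and $|f_0|\le1+e^m$. Following \cite{bb}, let $Q_t$ be the Markov semigroup in which objects in $O$ die at rate one and new ones arrive with intensity $s\nu|_O$. Write $\nabla\phi(\omega,o)=\mathbf 1_O(o)(\phi(\omega+o)-\phi(\omega))$. The generator of $Q_t$ maps $\phi$ to $-s\,\delta_s\nabla\phi$, and $Q_tf_0\to\E^s_Of_0=0$ pointwise as $t\to\infty$. Hence
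\[
f_0=\delta_su,\qquad u=s\int_0^\infty\nabla Q_tf_0\,dt.
\]
An added object survives to time $t$ with probability $e^{-t}$, so $|\nabla Q_tf_0|\le2(1+e^m)e^{-t}$. This justifies the integration and proves item 2.
\end{proof}

\section{Propositions}

Assumptions~\ref{ass:B} and~\ref{ass:S} hold throughout this appendix. Let $K^+(o)$ be the union of the patches that meet $K(o)$. It has at most $m^2w$ entries per column, $m^2T$ per row and $m^2M$ in total. Put $O_x=\{o:x\in K^+(o)\}$. The objects meeting a given patch have $\nu$-measure at most $-\ln(1-\rho)<1$, and $x$ lies in at most $m$ patches. Thus
\begin{equation}
\label{eq:mass}
\nu(O_x)\le m.
\end{equation}
Let $\Gamma$ be the set of entries that lie in no $K^+(o)$ with $o\in\eta$, and let $H_\Gamma$ be the restriction of a matrix $H$ to $\Gamma$. Put $H^\perp=(I-P_U)H(I-P_V)$ and $\cN=\{H:H=H^\perp\}$.

\begin{prop}
\label{prop:sub}
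There is a matrix $G=G(\eta)$ with $\E G=0$ and $\|G\|_\infty\le m$, such that $G_x$ depends only on the objects in $O_x$ and, for all $H$,
\[
\Omega(S-H)\ge\Omega(S)-\ip GH+\kappa\|H_\Gamma\|_1,\qquad\kappa=(1-2\rho)/m.
\]
\end{prop}

\begin{proof}
If a patch $q$ meets a track, let $\gamma_q$ be a subgradient of $\|\cdot\|_\infty$ at $S|_q$, chosen by a fixed measurable rule. Then $\|\gamma_q\|_1\le1$. On the complementary event, give $\gamma_q$ the constant value that makes $\E\gamma_q=0$. This value has $\ell_1$ norm at most $\rho/(1-\rho)\le2\rho$. Put $G=\sum_q\gamma_q$.

A touched patch satisfies $\|(S-H)|_q\|_\infty\ge\|S|_q\|_\infty-\ip{\gamma_q}{H}$. On an untouched patch $S|_q=0$, and
\[
\|H|_q\|_\infty\ge-\ip{\gamma_q}{H}+(1-2\rho)\|H|_q\|_\infty\ge-\ip{\gamma_q}{H}+\kappa\|H|_q\|_1.
\]
Every entry of $\Gamma$ lies in an untouched patch, so summing proves the claim.
\end{proof}

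The next proposition is deterministic. It is the source of the exponent $2/3$.

\begin{prop}
\label{prop:ridge}
Let $A(o)$ be a measurable family of matrices with $A(o)$ supported on $K^+(o)$ and $\|A(o)\|_\infty\le1$. Then $A(o)=Z(o)+W(o)$, where $W(o)\in\cN$ and, for all $o$ and $x$,
\begin{gather}
|Z(o)_x|\le C\theta,\qquad\int Z(o)_x^2\,\nu(do)\le C\theta,\label{eq:Z}\\
\|W(o)\|\le C\sqrt\theta\,\sigma,\qquad
\Big\|\int WW^\top d\nu\Big\|+\Big\|\int W^\top Wd\nu\Big\|\le C\sigma^2.\label{eq:W}
\end{gather}
If $A$ depends measurably on a further parameter, so do $Z$ and $W$.
\end{prop}

\begin{proof}
Put $a=\mu r/p$ and $b=\mu r/n$, so that $\zeta^2=ab\,\theta_1M$. Let $\phi(o)=P_UA(o)P_V$. A vector $z$ with at most $m^2w$ nonzero entries satisfies $\|P_Uz\|_2^2\le m^2wa\|z\|_2^2$. Applying this to each column gives
\begin{equation}
\label{eq:phi}
\|\phi(o)\|_F^2\le C\theta_1M=C\zeta\tau,\qquad\text{where }\tau=\zeta/(ab).
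\end{equation}
Define $\Phi:L^2(\nu)\to\mathbb R^{p\times n}$ by $\Phi f=\int f\phi\,d\nu$. Put $\cC=\Phi\Phi^*$ and
\[
\cK f(o)=\ip{\phi(o)}{(\cC+\tau)^{-1}\Phi f}.
\]
On $L^2(\nu)$ we have $0\preceq\cK\preceq I$. By \eqref{eq:phi}, the kernel of $\cK$ is bounded by $C\zeta$. Also $\|(\cC+\tau)^{-1}\Phi\|\le\tau^{-1/2}$. Consequently, for every $o$,
\begin{equation}
\label{eq:K}
|\cK f(o)|\le C\zeta\|f\|_{L^1},\qquad
|\cK f(o)|\le C\sqrt\zeta\,\|f\|_{L^2},\qquad
\|\cK f\|_{L^2}^2\le\ip f{\cK f}\le C\zeta\|f\|_{L^1}^2.
\end{equation}
Apply $\cK$ to each entry of $A$, and set $A'=A-\cK A$ and $W=(A')^\perp$. Then
\[
Z=A-W=\cK A+P_UA'+A'P_V-P_UA'P_V.
\]
We verify \eqref{eq:Z} for each of the four terms at $x=(i,t)$.

For the first term, $f(o)=A(o)_x$ has $\|f\|_{L^1}\le m$ by \eqref{eq:mass}, and \eqref{eq:K} applies.

For the second, the Cauchy--Schwarz inequality and \eqref{eq:mass} give, for every $\xi\in\mathbb R^p$,
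\begin{equation}
\label{eq:col}
\int(\xi^\top A(o)e_t)^2\,\nu(do)\le m^2w\sum_{i'}\xi_{i'}^2\,\nu(O_{(i',t)})\le Cw\|\xi\|_2^2.
\end{equation}
Take $\xi=P_Ue_i$, which has $\|\xi\|_2^2\le a$ and $\|\xi\|_\infty\le a$. The function $f(o)=(P_UA(o))_x$ then has $\|f\|_{L^2}^2\le C\theta_1$ and $|f|\le C\theta_1$. The second term is $(I-\cK)f$. Its $L^2$ norm is at most that of $f$, and its absolute value is at most $C\theta_1+C\sqrt{\zeta\theta_1}\le C\theta$. The third term is symmetric, with $\theta_2$ in place of $\theta_1$.

For the fourth, $\cK\phi(o)=\cC(\cC+\tau)^{-1}\phi(o)$, so $P_UA'(o)P_V=\tau(\cC+\tau)^{-1}\phi(o)$. Its entry at $x$ is its inner product with $\psi=P_Ue_ie_t^\top P_V$, and $\|\psi\|_F^2\le ab$. This entry is bounded by $\sqrt{ab}\,\|\phi(o)\|_F\le C\zeta$. Its squared $L^2$ norm is
\[
\ip\psi{\tau^2\cC(\cC+\tau)^{-2}\psi}\le ab\,\tau=\zeta.
\]
This proves \eqref{eq:Z}.

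Summing \eqref{eq:col} over $t$ gives $\int\|\xi^\top A\|_2^2\,d\nu\le Cwn\|\xi\|_2^2$. The same bound holds for $A'$, since $I-\cK$ is a contraction, and hence for $W$. The transposed argument gives $CTp$ in place of $Cwn$. This proves the second part of \eqref{eq:W}.

Finally, the row and column sums of $|A(o)|$ give $\|A(o)\|\le C\sqrt{wT}\le C\sqrt{\theta_1}\,\sigma$, where we used $\mu r\ge1$. For unit vectors $\xi,\xi'$, the second bound in \eqref{eq:K} gives $|\xi^\top(\cK A)(o)\xi'|\le C\sqrt{\zeta wn}$. Thus $\|W(o)\|\le\|A'(o)\|\le C\sqrt\theta\,\sigma$. Measurability follows from the explicit formulas.
\end{proof}

From now on, put
\[
L=\lceil50\Lambda\rceil,\qquad\epsilon=L^{-2},\qquad s_j=1-1/L+j\epsilon\quad(0\le j\le L).
\]
Since $\theta\ge1/n$, a sufficiently small bound on $\theta L^3$ forces $pn$ to be as large as we need.

\begin{prop}
\label{prop:transfer}
For every $\varrho\in(0,1/e]$ there is $c_\varrho>0$, depending only on $\varrho$ and $m$, such that the following holds when $\theta L^3\le c_\varrho$. Let $X(\omega)$ be a measurable matrix function with $\|X(\omega)\|_\infty\le1$, and put $\beta=\sup_{x,\omega}|\E^{s_0}_{O_x}X_x(\omega)|$. Then
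\[
[X(\eta_{s_0})]=F+W+R,
\]
where $F$ is supported on $\Gamma$, $W\in\cN$, and
\[
\|F\|_\infty\le e^m(\beta+2\varrho),\qquad
\|W\|\le CL^{3/2}\sigma,\qquad
\E\|R\|_F\le(pn)^{-20}.
\]
The constant $C$ does not depend on $\varrho$.
\end{prop}

\begin{proof}
Starting with $X_0=X$, we construct functions $X_j$ with $\|X_j(\omega)\|_\infty\le\varrho^j$ for every $\omega$.

Given $X_j$ with $j<L$, apply Lemma~\ref{lem:local} to each entry $x$, with $s=s_j$ and $O=O_x$. This gives
\[
X_j=F_j+\delta_{s_j}A_j.
\]
The matrix $[F_j(\eta_{s_j})]$ is supported on $\Gamma$. Its entries are bounded by $e^m\beta$ for $j=0$, and by $e^m\varrho^j$ for $j\ge1$. The matrix $A_j(\omega,o)$ is supported on $K^+(o)$, with entries bounded by $C\varrho^j$. For each $\omega$, Proposition~\ref{prop:ridge} gives $A_j(\omega,\cdot)=Z_j(\omega,\cdot)+W_j(\omega,\cdot)$, where the two parts satisfy \eqref{eq:Z} and \eqref{eq:W} after division by $C\varrho^j$.

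Let $I_j$ be the operator \eqref{eq:I} with $s=s_j$. Given $\eta_{s_j}$, the batch $\eta_{s_{j+1}}-\eta_{s_j}$ is a Poisson process with intensity $\epsilon\nu$. Apply Lemma~\ref{lem:bern} with $z=L$ to each entry of $I_j(Z_j)$ and to $I_j(W_j)$. With probability at least $1-4pne^{-L}$,
\[
\|I_j(Z_j)\|_\infty\le C\varrho^j\big(\sqrt{\theta L^3}+\theta L^3\big),\qquad
\|I_j(W_j)\|\le C\varrho^j\sigma\big(L^{3/2}+\sqrt\theta L^3\big).
\]
Call this event $\mathcal E_j$. For small $c_\varrho$, the two bounds are at most $\varrho^{j+1}$ and $C\varrho^jL^{3/2}\sigma$.

Define
\[
X_{j+1}(\omega)=\E\big(I_j(Z_j)\mathbf1_{\mathcal E_j}\mid\eta_{s_{j+1}}=\omega\big).
\]
For every $\omega$ this is a finite average, in which each object is placed in $\eta_{s_j}$ independently with probability $s_j/s_{j+1}$. Hence $\|X_{j+1}(\omega)\|_\infty\le\varrho^{j+1}$. Conditioning further on $\eta$ does not change this average. Lemma~\ref{lem:exchange} now gives
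\[
[X_j(\eta_{s_j})]=[F_j(\eta_{s_j})]+[X_{j+1}(\eta_{s_{j+1}})]
+[I_j(W_j)\mathbf1_{\mathcal E_j}]+[I_j(A_j)\mathbf1_{\mathcal E_j^c}].
\]
Sum over $j<L$, and set
\[
F=\sum_j[F_j(\eta_{s_j})],\qquad
W=\sum_j[I_j(W_j)\mathbf1_{\mathcal E_j}],\qquad
R=X_L(\eta)+\sum_j[I_j(A_j)\mathbf1_{\mathcal E_j^c}].
\]
The claims about $F$ and $W$ follow by summing geometric series. By the Poisson variance formula and \eqref{eq:mass}, $\E\|I_j(A_j)\|_F^2\le C\varrho^{2j}pnL^2$. The Cauchy--Schwarz inequality then yields
\[
\E\|R\|_F\le\sqrt{pn}\,e^{-L}+CLpn\,e^{-L/2}\le(pn)^{-20}.\qedhere
\]
\end{proof}

\section{Proof Details}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first write $G$ as an average over labels. Put $s=s_0$. If the objects of $\omega$ in $O_x$ are $o_1,\dots,o_k$, define
\[
\widetilde G_x(\omega)=\sum_{J\subseteq\{1,\dots,k\}}s^{-|J|}(1-1/s)^{k-|J|}\,G_x(\{o_j:j\in J\}).
\]
In $[\widetilde G_x(\eta_s)]$, each object of $\eta$ in $O_x$ enters the argument of $G_x$ with weight $s\cdot s^{-1}=1$. It is left out with weight $(1-s)+s(1-1/s)=0$. Therefore $[\widetilde G(\eta_s)]=G(\eta)$. Moreover,
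\[
|\widetilde G_x(\omega)|\le m(2/s-1)^k\le me^{3k/L}.
\]
Let $\widehat G_x=\widetilde G_x\mathbf1_{k\le L}$, so that $|\widehat G_x|\le me^3$. For $\omega=\eta_s$, the number $k$ is Poisson with mean at most $m$, and
\begin{equation}
\label{eq:trunc}
\E|\widetilde G_x(\eta_s)-\widehat G_x(\eta_s)|\le me^{-L}\,\E e^{2k}\le Ce^{-L}.
\end{equation}
As $\widehat G_x$ depends only on objects in $O_x$ and $\E G=0$, it follows that $|\E^s_{O_x}\widehat G_x|\le Ce^{-L}$.

Put $E=UV^\top/\lambda$. By Assumption~\ref{ass:B},
\[
\|E\|_\infty\le c_1^{-1}\Lambda^{3/2}\sqrt{\theta_1+\theta_2}\le\sqrt{c_0}/c_1.
\]
We take $c_0\le c_1^2$ and apply Proposition~\ref{prop:transfer} to $X=(E-\widehat G)/C_1$, where $C_1=1+me^3$. Multiplying by $C_1$ and using \eqref{eq:trunc} gives
\begin{equation}
\label{eq:cert}
E-G=F+W+R.
\end{equation}
Here $F$ is supported on $\Gamma$, $W\in\cN$, $\E\|R\|_F\le C(pn)^{-20}$, and
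\[
\|F\|_\infty\le e^m\big(\sqrt{c_0}/c_1+Ce^{-L}+2C_1\varrho\big),\qquad\lambda\|W\|\le Cc_1.
\]
For each $x=(i,t)$, apply the proposition also to the constant function $X=e_ie_t^\top$. This gives
\begin{equation}
\label{eq:unit}
e_ie_t^\top=F^x+W^x+R^x,
\end{equation}
with $\|F^x\|_\infty\le2e^m$ and $\lambda\|W^x\|\le Cc_1$.

Choose $\varrho$, then $c_1$, then $c_0$ so small that the proposition applies, $\|F\|_\infty\le\kappa/2$, and $\lambda\|W\|$ and all $\lambda\|W^x\|$ are at most $1/2$. By Markov's inequality and a union bound, with probability at least $1-(pn)^{-10}$ the matrices $R$ and $R^x$ all have Frobenius norm at most $(pn)^{-5}$. We work on this event.

For a matrix $H$, put $\Psi(H)=\lambda\|H_\Gamma\|_1+\|H^\perp\|_*$. Pairing \eqref{eq:unit} with $H$ gives $\lambda|H_x|\le C\Psi(H)+\lambda(pn)^{-5}\|H\|_F$ for every $x$. Hence
\begin{equation}
\label{eq:inj}
\lambda\|H\|_F\le C\sqrt{pn}\,\Psi(H).
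\end{equation}
The subdifferential of the nuclear norm gives $\|B+H\|_*\ge\|B\|_*+\ip{UV^\top}H+\|H^\perp\|_*$. By Proposition~\ref{prop:sub} and \eqref{eq:cert}, moving from $(B,S)$ to $(B+H,S-H)$ increases the objective by at least
\[
\lambda\ip{F+W+R}H+\|H^\perp\|_*+\lambda\kappa\|H_\Gamma\|_1
\ \ge\ \frac\kappa2\,\Psi(H)-\lambda(pn)^{-5}\|H\|_F.
\]
By \eqref{eq:inj}, this is positive for every $H\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Group the pixels into $P$ cells of size $w$, and the frames into $N$ slots of length $T$. We first build $P\times N$ matrices. Put
\[
d=2h,\qquad k=\lfloor P/(2r)\rfloor\ge P/(4r),\qquad k'=\lfloor N/(2r)\rfloor\ge N/(4r).
\]

\emph{Traffic.} The first $h$ cells form the road. For $z\in\{0,\dots,h-1\}$, a vehicle of type $z$ occupies cell $i$ during slot $i+z$, for $1\le i\le h$. Each type has intensity $\rho/m$. The foreground is $1$ on covered entries and $0$ elsewhere. At most $m$ types meet a given patch, so Assumption~\ref{ass:S} holds.

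Let $\xi_z$ indicate that type $z$ is present, and put $Q=\sum_z\xi_z$. By Chernoff's inequality, $Q\ge(1-e^{-\rho/m})h/2$ with probability at least $1-e^{-ch}$. Assume this from now on.

Let $Y$ be the $d\times d$ circulant matrix with first row $(\xi_0,\dots,\xi_{h-1},0,\dots,0)$. The foreground consists of the first $h$ rows of $Y$, padded with zeros. Let $\mathsf F$ be the real orthogonal Fourier matrix of order $d$, and let $\mathsf F_h$ be its first $h$ rows. Then $Y=\mathsf F\Delta\mathsf F^\top$, where $\Delta$ is block diagonal with blocks of order at most two. So $\Delta$ has at most $2d$ nonzero entries, and
\begin{equation}
\label{eq:Delta}
\|\Delta\|_1\le\sqrt{2d}\,\|Y\|_F=2h\sqrt{2Q}.
\end{equation}

\emph{Background.} With $\mathbf 1_k$ the all-ones column vector, define
\[
u=\begin{pmatrix}\mathsf F_h\\ I_d\otimes\mathbf1_k\end{pmatrix},\qquad
v=\begin{pmatrix}\mathsf F\\ -I_d\otimes\mathbf1_{k'}\end{pmatrix}.
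\]
These have at most $2dk\le P/2$ and $2dk'\le N/2$ rows. Pad them with zeros, and let $U_0$ and $V_0$ be orthonormal bases of their column spaces. The rows of $u$ have norm at most one and $u^\top u\succeq kI$. Thus the rows of $U_0$ have squared norm at most $1/k\le4r/P$. Likewise, those of $V_0$ have squared norm at most $4r/N$.

On the at least $P/2$ unused cells, let $U_1$ consist of $r-d$ columns of the orthogonal cosine transform. Its entries have square at most $4/P$. Define $V_1$ in the same way on the unused slots. Put
\[
U=(U_0,U_1),\qquad V=(V_1,V_0),\qquad B=U\operatorname{diag}(\varepsilon)V^\top,\quad\varepsilon\in\{\pm1\}^r.
\]
Since $2d\le r$, no column of $U_0$ is paired with a column of $V_0$. Hence $B_{ij}=0$ when cell $i$ is used by $u$ and slot $j$ is used by $v$. For all other entries, $\sum_fU_{if}^2V_{jf}^2\le16r/(PN)$. By Hoeffding's inequality and a union bound, some choice of $\varepsilon$ gives $\|B\|_\infty^2\le32r\ln(4pn)/(PN)$. Fix this choice, which does not depend on the traffic. All nonzero singular values of $B$ equal one.

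\emph{A competing decomposition.} With zero padding understood, let
\[
H=u\,\Delta\begin{pmatrix}\mathsf F\\0\end{pmatrix}^{\!\top}
-\begin{pmatrix}0\\ I_d\otimes\mathbf1_k\end{pmatrix}\Delta\,v^\top
=\begin{pmatrix}\mathsf F_h\Delta\mathsf F^\top&0\\0&\Delta\otimes\mathbf1_k\mathbf1_{k'}^\top\end{pmatrix}.
\]
Then $H=S+H'$, where $H'$ is the lower block, and $\ip BH=0$. The matrix $H$ has the form $U_0X+X'V_0^\top$. The matrix $B$ has this form up to a term of rank $r-2d$. Therefore $B+tH$ has rank at most $r$ for every real $t$.

Now replace each entry by a constant $w\times T$ block, and divide $B$ by $\sqrt{wT}$. The statements about ranks, singular values and orthogonality are preserved, and Assumption~\ref{ass:B} holds with $\mu=32\ln(4pn)$. For $0<t<1$,
\[
\|B+tH\|_*\le\sqrt r\,\|B+tH\|_F\le\|B\|_*+\tfrac12t^2\|H\|_F^2.
\]
As $S$ and $H'$ occupy different frames, $\Omega(S-tH)=(1-t)\Omega(S)+t\,\Omega(H')$. The inequalities $\|X\|_1/m\le\Omega(X)\le m\|X\|_1$ and \eqref{eq:Delta} give
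\[
\Omega(S)\ge wT\,hQ/m,\qquad\Omega(H')\le m\,wT\,kk'\,2h\sqrt{2Q}.
\]
Since $kk'\le PN/(4r^2)$, the hypothesis of item 1 with small $c$ implies $\Omega(H')<\Omega(S)$. For every $\lambda>0$, a small $t$ then strictly decreases the objective.

For item 2, take $B'=B+H$ and $S'=-H'$. The matrix $S'$ has at most $4hkk'wT\le hwT\,PN/r^2$ nonzero entries, whereas $S$ has $hwTQ$. The first number is smaller if $PN/r^2\le ch$ with small $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
For item 1, take $M=wT\min\{\ell,N\}$, so that $\zeta^2=\theta_1^2\theta_2\min\{\ell,N\}$. Put $\alpha=c\Lambda^{-3}\le1$. Since $r_*\le P$, both $\theta_1$ and $\theta_2$ are at most $\alpha$. If $r_*=P/\sqrt\ell$, then $\zeta^2\le\theta_1^2\ell\,\theta_2\le\alpha^3$. If $r_*=P^{2/3}$, then $\zeta^2\le\theta_1^2\theta_2N=(\mu r)^3/P^2\le\alpha^3$. In both cases $\theta\le3\alpha$, and Theorem~\ref{thm:main} applies.

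For item 2, a large $C$ forces $r\ge4$. Take $h=\min\{\ell,\lfloor r/4\rfloor\}\ge\min\{\ell,r\}/8$. Since $r\ge P^{2/3}$,
\[
\frac{PN}{r^2}\le\frac{P}{Cr_*}=\frac{\min\{\sqrt\ell,P^{1/3}\}}{C}\le\frac{\sqrt{8h}}{C}.
\]
Item 1 of Theorem~\ref{thm:fail} applies, and its objects visit $hw\le\ell w$ pixels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
An interval of $T$ frames contains exactly one multiple of $T$, and so at most two elements of $J$. The tracks restricted to $J$ therefore satisfy Assumption~\ref{ass:S} with dwell time $2$. Apply item 1 of Theorem~\ref{thm:critical} with $N=n_0/2$ and unrestricted paths.
\end{proof}

\end{document}
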